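# A short proof and a correction of the PMSE formula for multivariate ridge regression tuned by the generalized $C_p$ criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multivariate ridge regression with normal errors and a centered design $X$ of full rank. Nagai (2013) stated a formula for the predicted mean squared error (PMSE) when the ridge parameter minimizes the generalized $C_p$ ($GC_p$) criterion with penalty parameter $\lambda$. We derive the PMSE from a one-dimensional integration by parts and the solution of a linear equation, without differentiating in the response matrix. The derivation shows that the stated formula omits a nonnegative term, caused by jumps of the minimizer. For $0<\lambda<\infty$, the stated formula is true if and only if $2\,\mathrm{tr}\{(X'X)^2\}\le 3d_{\min}\mathrm{tr}(X'X)$, where $d_{\min}$ is the smallest eigenvalue of $X'X$. The corrected formula holds without this condition.

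2010 *Mathematics Subject Classification.* Primary 62J07; Secondary 62H12.

*Key words and phrases.* Generalized $C_p$ criterion; Multivariate linear regression model; Ridge regression; Stein's identity.

## 1. Introduction

Let $Y$ be an $n\times p$ matrix of responses, and let $X$ be a non-stochastic $n\times k$ matrix of rank $k$ with $X'1_n=0_k$. Throughout, $n-k-p-2>0$ and

$$Y\sim N_{n\times p}(1_n\mu'+X\Xi,\ \Sigma\otimes I_n),$$

where $\mu$, $\Xi$ and the positive definite matrix $\Sigma$ are unknown. Put $M_\theta=X'X+\theta I_k$ and $\hat\mu=Y'1_n/n$. The ridge predictor (Hoerl and Kennard, 1970) is

$$\hat Y_\theta=1_n\hat\mu'+XM_\theta^{-1}X'Y,\qquad \theta\in[0,\infty],$$

with $M_\infty^{-1}=O$. The predicted mean squared error (PMSE) of a predictor $\hat Y$ is $E[\mathrm{tr}\{(U-\hat Y)'(U-\hat Y)\Sigma^{-1}\}]$, where $U$ is an independent copy of $Y$.

Write $W_\theta=(Y-\hat Y_\theta)'(Y-\hat Y_\theta)$, $S=W_0/(n-k-1)$ and $V=X'YS^{-1}Y'X$. Extending the criteria of Yanagihara and Satoh (2010), Nagai (2013) chose the ridge parameter by

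$$\hat\theta=\arg\min_{\theta\in[0,\infty]}GC_p(\theta,\lambda),\qquad GC_p(\theta,\lambda)=\lambda\,\mathrm{tr}(W_\theta S^{-1})+2p\,\mathrm{tr}(M_\theta^{-1}M_0).$$

His criteria for selecting $\lambda$ jointly with $\theta$, and his asymptotically optimal $\lambda$, rest on his Theorem 3. It asserts that

$$\mathrm{PMSE}[\hat Y_{\hat\theta}]=E[C(\hat\theta)+4B(\hat\theta)],\tag{1}$$

where

$$C(\theta)=\mathrm{tr}(W_\theta\Sigma^{-1})+2p\{\mathrm{tr}(M_\theta^{-1}M_0)+1\},$$

$$B(\theta)=\frac{\lambda\theta\,\mathrm{tr}(VM_\theta^{-5}M_0)}{\lambda\,\mathrm{tr}(VM_\theta^{-3})-3\lambda\theta\,\mathrm{tr}(VM_\theta^{-4})+2p\,\mathrm{tr}(M_\theta^{-3}M_0)}.$$

We set $B(\infty)=0$, which is almost surely the limit of $B(\theta)$.

The original argument applies the divergence formula (Stein, 1981; Efron, 2004) and differentiates $\hat\theta$, $V$ and $S^{-1}$ with respect to each element of $Y$. It overlooks that $\hat\theta$ can jump, and **(1) is false in general**. We prove the exact formula for every design in the model above. We also show that, for $0<\lambda<\infty$, it reduces to (1) precisely when

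$$2\,\mathrm{tr}(M_0^2)\le 3d_{\min}\,\mathrm{tr}(M_0),\tag{2}$$

where $d_{\min}$ is the smallest eigenvalue of $M_0$. Thus (1) is proved in every case in which it is true.

Our proof depends on one observation: $GC_p$ is an affine function of $k$ scalar statistics. Consequently, $\hat\theta$ is monotone in each of them and, where finite, has an explicit inverse. Monotonicity justifies an integration by parts, and the inverse supplies the derivative. The matrix $S$ is held fixed throughout, and no regularity of $\hat\theta$ is assumed.

The closest work other than Nagai (2013) is Tibshirani and Rosset (2019). For $p=1$, $\lambda=1$ and known variance, they treated uniform shrinkage, which corresponds to equal eigenvalues. They also gave an implicit differentiation formula under strong smoothness assumptions, and noted that tuned ridge regression need not be continuous. Jump terms in Stein's formula are due to Tibshirani (2015) and Mikkelsen and Hansen (2018); the latter use boundary integrals and a generalized Gauss–Green formula. Our Lemma 2 is a radial version of the same idea, and our Lemma 1 is the standard monotonicity argument for minimizers (Topkis, 1978). For leave-one-out cross-validation, Stephenson *et al.* (2021) gave sufficient conditions for quasiconvexity that involve a nearly flat spectrum. We use none of these results in the proofs, and we have not found (2) in the literature.

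Section 2 reduces the criterion to a canonical form. Section 3 states the PMSE formula and two further consequences of the method. Section 4 gives examples, and the proofs are in the Appendix.

## 2. Canonical form of the $GC_p$ criterion

We take $0<\lambda<\infty$. For $\lambda=0$ or $\infty$, $\hat\theta$ is the constant $\infty$ or $0$, and Lemma 2 below gives (1) with $B=0$.

Let $X=PD^{1/2}Q'$ be a singular value decomposition, with $P'P=Q'Q=I_k$ and $D=\mathrm{diag}(d_1,\dots,d_k)$. Let $z_j'$ be the $j$th row of $P'Y\Sigma^{-1/2}$, and let $\eta_j=E[z_j]$. Then $z_j\sim N_p(\eta_j,I_p)$, and $z_1,\dots,z_k,S$ are independent. Define

$$T=\Sigma^{-1/2}S\Sigma^{-1/2},\qquad u_j=z_j'T^{-1}z_j,\qquad s_j(\theta)=\frac{\theta}{d_j+\theta},\qquad s_j(\infty)=1.$$

A dot denotes differentiation in $\theta$, so that $\dot s_j=d_j/(d_j+\theta)^2$. We have

$$W_\theta=W_0+Y'P\,\mathrm{diag}(s_1^2,\dots,s_k^2)P'Y,\qquad \mathrm{tr}(M_\theta^{-1}M_0)=k-\sum_js_j.$$

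Hence, up to a term free of $\theta$, the criterion and its derivative are

$$G(\theta)=\sum_j(\lambda u_js_j^2-2ps_j),\qquad \dot G(\theta)=2\sum_j(\lambda u_js_j-p)\dot s_j.\tag{3}$$

Since $(Q'VQ)_{jj}=d_ju_j$, the numerator of $B$ is $\lambda\sum_ju_js_j\dot s_j^2$ and its denominator is $\ddot G/2$. That is,

$$B(\theta)=\frac{2\lambda\sum_ju_js_j\dot s_j^2}{\ddot G(\theta)}.\tag{4}$$

Minimizers of $G$ have the following properties (see Appendix A.1).

**Lemma 1.** *Every minimizer of $G$ on $[0,\infty]$ is positive. If one $u_j$ is strictly increased and the others are fixed, then no new minimizer exceeds any old minimizer.*

In particular, the minimizer is unique for all but countably many values of $u_j$, and hence almost surely. For definiteness, $\hat\theta$ denotes the largest minimizer.

## 3. PMSE after optimizing the ridge parameter

**3.1. The exact formula.** Let $\mathcal F_j$ be generated by $S$, the vectors $z_i$ $(i\ne j)$ and the direction $z_j/\|z_j\|$. Let $\phi_j$ be the conditional density of $u_j$ given $\mathcal F_j$. It is positive on $(0,\infty)$ and is displayed in Appendix A.2, where the next lemma is proved.

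**Lemma 2.** *Let $\check\theta\in[0,\infty]$ be a Borel function of $(u_1,\dots,u_k)$ that is nonincreasing in each argument. Let $f_j(x)$ be the value of $s_j(\check\theta)$ when $u_j$ is replaced by $x$. Then*

$$\mathrm{PMSE}[\hat Y_{\check\theta}]=E[C(\check\theta)]+4\sum_{j=1}^kE\left[\int_0^\infty x\phi_j(x)\,\{-df_j(x)\}\right].$$

Taking $\check\theta=\hat\theta$ gives the main result (see Appendix A.3).

**Theorem 1.** *Let $0<\lambda<\infty$. Then $B(\hat\theta)$ is almost surely well defined, nonnegative and integrable. Each $f_j$ has finitely many jumps, and*

$$\mathrm{PMSE}[\hat Y_{\hat\theta}]=E[C(\hat\theta)+4B(\hat\theta)]+J,$$

*where*

$$J=4\sum_{j=1}^kE\left[\sum_{x>0}x\phi_j(x)\{f_j(x-)-f_j(x+)\}\right]\in[0,\infty).$$

Whether $J$ vanishes depends on the design alone (see Appendix A.4).

**Theorem 2.** *Let $0<\lambda<\infty$, and let $\mu$, $\Xi$ and $\Sigma$ be arbitrary. If (2) holds, then $J=0$ and (1) is true. If (2) fails, then $J>0$ and the right-hand side of (1) is strictly smaller than the PMSE.*

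**3.2. The approximated ridge parameter.** Put $a_\ell=n^\ell\,\mathrm{tr}(VM_0^{-\ell-2})$ and $b_1=n\,\mathrm{tr}(M_0^{-1})$. The method that Nagai (2013) recommends uses $\tilde\theta=pb_1/(\lambda a_1)$ in place of $\hat\theta$. Lemma 2 also gives its PMSE, which is the case $L=1$ of his Theorem 4 (see Appendix A.5). We do not treat his higher-order approximations.

**Theorem 3.** *For $0<\lambda<\infty$, whether or not (2) holds,*

$$\mathrm{PMSE}[\hat Y_{\tilde\theta}]=E\left[C(\tilde\theta)+\frac{4n\tilde\theta}{a_1}\,\mathrm{tr}(VM_0^{-2}M_{\tilde\theta}^{-2})\right].$$

**3.3. The asymptotically optimal $\lambda$.** Theorem 5 of Nagai (2013) was deduced from (1), so we check that it survives the correction. Let $a_1^*$ be $a_1$ with $S$ replaced by $\Sigma$. We make explicit two conditions that are not stated there. We need $kp\ge3$, since otherwise $E[1/a_1]=\infty$. We also need $\Xi\ne O$, since otherwise $a_1\to0$ in probability. The proof is in Appendix A.6.

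**Theorem 4.** *Fix $k$, $p$, $\Sigma$, $\Xi\neq O$ and $\lambda_0>0$, with $kp\ge3$. Suppose that the eigenvalues of $M_0/n$ stay in a compact subset of $(0,\infty)$. Then, as $n\to\infty$ and uniformly in $\lambda\in[\lambda_0,\infty)$, $J$ is exponentially small and*

$$\mathrm{PMSE}[\hat Y_{\hat\theta}]=(n+k+1)p+\frac{p^2b_1^2}{n}\left(\frac{\alpha}{\lambda^2}-\frac{2\beta}{\lambda}\right)+O(n^{-2}),$$

*where $\alpha=E[a_1^*/a_1^2]$ and $\beta=E[1/a_1]-2E[a_2/a_1^2]/(pb_1)$.*

When $\beta>0$, the second term is minimized at $1/\lambda^*=\beta/\alpha$, which is Nagai's value. When $\beta\le0$, that term is decreasing in $\lambda$.

## 4. Examples

Condition (2) holds whenever the largest eigenvalue of $M_0$ is at most $3d_{\min}/2$, and in particular when $k=1$. For two standardized regressors with correlation $\rho$, the eigenvalues are proportional to $1\pm\rho$. Then (2) becomes

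$$|\rho|\le(\sqrt{17}-3)/4\approx0.28,$$

so moderate collinearity already invalidates (1).

A jump can be checked by hand. Take $k=2$, $(d_1,d_2)=(1,4)$ and $\lambda(u_1,u_2)/p=(30/11,\,6/11)$. Then (3) gives

$$G(\theta)-G(\infty)=\frac{2p(\theta-2)^2(\theta+16)}{11(1+\theta)^2(4+\theta)^2}.$$

Both $2$ and $\infty$ are minimizers. By Lemma 1, $\hat\theta$ drops from $\infty$ to $2$ as $u_1$ increases through this value.

## A. Appendix

The proof of Theorem 1 consists of A.1–A.3.

**A.1. Proof of Lemma 1.** Minimizers exist by continuity on $[0,\infty]$, and they are positive because $\dot G(0)<0$. Let $\theta$ and $\theta'$ be minimizers for $u_j=x$ and $u_j=x'>x$, respectively. Adding the two inequalities that express their minimality gives

$$\lambda(x'-x)\{s_j(\theta')^2-s_j(\theta)^2\}\le0.$$

Hence $\theta'\le\theta$. ∎

**A.2. Proof of Lemma 2.** Write $s_j=s_j(\check\theta)\in[0,1]$. The intercept contributes $p$ to the PMSE, and the noise in $U$ contributes $np$. Thus

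$$\begin{aligned}\mathrm{PMSE}[\hat Y_{\check\theta}]&=(n+1)p+\sum_jE\|(1-s_j)z_j-\eta_j\|^2\\&=(n+k+1)p+\sum_jE[s_j^2\|z_j\|^2-2s_jz_j'(z_j-\eta_j)].\end{aligned}$$

Since $E[\mathrm{tr}(W_0\Sigma^{-1})]=(n-k-1)p$, we also have

$$E[C(\check\theta)]=(n+k+1)p+\sum_jE[s_j^2\|z_j\|^2-2ps_j].\tag{5}$$

The difference is $2\sum_jE[s_jw_j]$, where $w_j=p-z_j'(z_j-\eta_j)$.

Condition on $\mathcal F_j$, and put $e=z_j/\|z_j\|$ and $c=e'T^{-1}e$. When $u_j=x$, we have $z_j=(x/c)^{1/2}e$. Polar coordinates give

$$\phi_j(x)\propto x^{p/2-1}\exp\{-x/(2c)+(x/c)^{1/2}e'\eta_j\},$$

and therefore

$$2\frac{d}{dx}\{x\phi_j(x)\}=\{p-x/c+(x/c)^{1/2}e'\eta_j\}\phi_j(x)=w_j\phi_j(x).\tag{6}$$

The function $x\phi_j(x)$ vanishes at $0$ and $\infty$, and $f_j$ is bounded and monotone. Integration by parts yields

$$E[s_jw_j\mid\mathcal F_j]=2\int_0^\infty x\phi_j(x)\{-df_j(x)\}.\qquad∎$$

**A.3. Proof of Theorem 1.** Fix $j$ and the $u_i$ $(i\neq j)$, and let $t(x)$ be the value of $\hat\theta$ at $u_j=x$. By Lemma 1, $t$ is positive and nonincreasing. Since (3) is affine in $x$,

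$$\dot G(\theta)=2\lambda s_j\dot s_j\{x-A(\theta)\},\qquad A=\frac{p\sum_i\dot s_i-\lambda\sum_{i\ne j}u_is_i\dot s_i}{\lambda s_j\dot s_j}.\tag{7}$$

Thus $A(t(x))=x$ whenever $t(x)<\infty$.

The function $A$ is rational, has no pole in $(0,\infty)$, and is nonconstant because $A(0+)=\infty$. Hence the zeros of $\dot A$ cut $(0,\infty)$ into finitely many open intervals. As $t$ is monotone, the preimage under $t$ of each such interval $I$ is an interval, and there $t$ is the inverse of $A|_I$. Each zero of $\dot A$ has at most one preimage, and the preimage of $\infty$ is an interval.

So, outside a finite set of $x$, either $t=\infty$ near $x$, or $t$ is smooth near $x$ and (7) gives

$$\frac{dt}{dx}=\frac1{\dot A(t)}=-\frac{2\lambda s_j\dot s_j}{\ddot G(t)}.$$

In the latter case $\ddot G(t)$ is nonzero, and it is positive because $t$ is nonincreasing. Consequently, the measure $-df_j$ consists of finitely many jumps and the density

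$$\frac{2\lambda s_j(t)\dot s_j(t)^2}{\ddot G(t)}\,1\{t<\infty\}.$$

Substitute this into Lemma 2. By (4), the densities contribute $4E[B(\hat\theta)]$, and the jumps contribute $J$. Both contributions are nonnegative. Their sum is $2\sum_jE[s_jw_j]$, so both are finite. ∎

**A.4. Proof of Theorem 2.** Put $R_j=s_j\dot s_j/\sum_i\dot s_i$. Then

$$\dot G=2\Big(\sum_i\dot s_i\Big)\Big(\lambda\sum_ju_jR_j-p\Big).$$

By logarithmic differentiation, $\dot R_j$ has the sign of

$$N_j(\theta)=\theta(d_j+\theta)\Big(\sum_i\dot s_i\Big)\frac{\dot R_j}{R_j}=\sum_i\frac{d_i\{d_id_j+\theta(3d_j-2d_i)\}}{(d_i+\theta)^3}.$$

Let $\gamma_j=\sum_id_i(3d_j-2d_i)$. Condition (2) says that $\gamma_j\ge0$ for every $j$.

Suppose that (2) holds. For either sign of $3d_j-2d_i$,

$$\frac{3d_j-2d_i}{(d_i+\theta)^3}\ge\frac{3d_j-2d_i}{(3d_j/2+\theta)^3}.$$

Hence $N_j(\theta)>\theta\gamma_j/(3d_j/2+\theta)^3\ge0$, and every $R_j$ is strictly increasing. So $\dot G$ changes sign at most once, from negative to positive, and the minimizer is unique. By continuity of $G$, both $t(x-)$ and $t(x+)$ are minimizers at $u_j=x$. They therefore coincide, and $J=0$.

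Suppose that (2) fails, and choose $j$ with $\gamma_j<0$. Since $\theta^2N_j(\theta)\to\gamma_j$ as $\theta\to\infty$, there are $0<\theta_1<\theta_2<\infty$ with $R_j(\theta_1)>R_j(\theta_2)$. Now

$$A=\Big(p/\lambda-\sum_{i\ne j}u_iR_i\Big)\Big/R_j.$$

Hence there is $\varepsilon\in(0,p/\lambda)$ such that $A(\theta_1)<A(\theta_2)$ on the event $\{u_i<\varepsilon\text{ for all }i\ne j\}$. This event has positive probability.

On this event, (3) shows that $t(x)=\infty$ for $x<p/\lambda$. Also $t(x)\to0$ as $x\to\infty$, because $\lambda xs_j(t)^2-2pk\le G(t)\le G(0)=0$. If $f_j$ had no jump, $t$ would take both values $\theta_1$ and $\theta_2$, necessarily at $A(\theta_1)$ and $A(\theta_2)$. This contradicts the fact that $t$ is nonincreasing. So $f_j$ has a jump, and $\phi_j>0$ gives $J>0$. ∎

**A.5. Proof of Theorem 3.** Since $a_1=n\sum_ju_j/d_j^2$, the function $\tilde\theta$ is smooth, with $\partial\tilde\theta/\partial u_j=-n\tilde\theta/(a_1d_j^2)<0$. The last term in Lemma 2 is therefore the expectation of

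$$\frac{4n\tilde\theta}{a_1}\sum_j\frac{u_j\dot s_j(\tilde\theta)}{d_j^2}=\frac{4n\tilde\theta}{a_1}\,\mathrm{tr}(VM_0^{-2}M_{\tilde\theta}^{-2}).\qquad∎$$

**A.6. Proof of Theorem 4.** All constants below are non-random and independent of $n$ and $\lambda\ge\lambda_0$. Put $\tau=\mathrm{tr}(T)$ and $r^2=\sum_j\|z_j\|^2$. Then $\|z_j\|^2\le\tau u_j$, so $\sum_ju_j\ge r^2/\tau$. Moreover, $(n-k-1)\tau\sim\chi^2_{(n-k-1)p}$, and $\sum_j\|\eta_j\|^2$ is of exact order $n$. By chi-square tail bounds, for a small $c_1>0$ the complement of

$$\Omega=\Big\{\sum_ju_j>c_1n\Big\}$$

has exponentially small probability.

*On $\Omega$.* We have $\max_js_j\le c_2\min_js_j$. Hence $G(\theta)\le G(0)=0$ forces $\min_js_j(\theta)=O(n^{-1})$. So, for large $n$, all minimizers lie in a fixed interval $[0,c_3]$.

Write $\doteq$ for equality up to a factor $1+O(n^{-1})$. On $[0,c_3]$, we have $s_j\doteq\theta/d_j$, $\dot s_j\doteq1/d_j$ and $\ddot s_j=O(n^{-2})$. Since $a_1$ is bounded away from zero on $\Omega$,

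$$\ddot G=2\sum_j\{\lambda u_j\dot s_j^2+(\lambda u_js_j-p)\ddot s_j\}\doteq2\lambda a_1/n>0.$$

Thus the minimizer is unique, and $\dot G(\hat\theta)=0$ gives $\hat\theta\doteq\tilde\theta$. Using (4) and $a_1^*=n\sum_j\|z_j\|^2/d_j^2$, we obtain at $\hat\theta$

$$\sum_js_j^2\|z_j\|^2\doteq\frac{\tilde\theta^2a_1^*}{n},\qquad\sum_js_j\doteq\frac{\tilde\theta b_1}{n},\qquad B\doteq\frac{\tilde\theta a_2}{na_1}.\tag{8}$$

Here $\tilde\theta$, $b_1$, $a_2/a_1$ and $E[a_1^*]$ are bounded. Hence the expected errors in (8), restricted to $\Omega$, are $O(n^{-2})$.

*Outside $\Omega$.* Given $\mathcal F_j$, the event $\Omega^c$ has the form $\{u_j\le y\}$. By the uniqueness just shown, every jump of $f_j$ occurs at some $x\le y$. For $x\le y$, integrating (6) gives

$$2x\phi_j(x)\le E[|w_j|1_{\Omega^c}\mid\mathcal F_j].$$

The measure $-df_j$ has mass at most one, so

$$4E[B(\hat\theta)1_{\Omega^c}]+J\le2\sum_jE[|w_j|1_{\Omega^c}].$$

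The second moments of $w_j$ and $\|z_j\|^2$ grow polynomially in $n$. By the Cauchy–Schwarz inequality, $J$ and the expectations over $\Omega^c$ of the left-hand sides of (8) are exponentially small.

The right-hand sides of (8) are at most $c_4\tau(1+\tau)/r^2$, because $1/a_1\le c_5n\tau/r^2$ and $a_1^*/a_1\le\tau$. The vector $(z_1',\dots,z_k')'$ has a uniformly bounded density in dimension $kp\ge3$, so $E[r^{-5/2}]$ is bounded. The variable $\tau$ is independent of $r$ and has bounded moments. By Hölder's inequality, the expectations of these right-hand sides over $\Omega^c$ are also exponentially small.

Combining Theorem 1, (5) and (8), we obtain

$$\mathrm{PMSE}[\hat Y_{\hat\theta}]=(n+k+1)p+\frac1nE\left[\tilde\theta^2a_1^*-2pb_1\tilde\theta+\frac{4\tilde\theta a_2}{a_1}\right]+O(n^{-2}).$$

Substituting $\tilde\theta=pb_1/(\lambda a_1)$ completes the proof. ∎
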